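# Distributed Semi-supervised Learning with Shared Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In divide-and-conquer kernel regression every query point is broadcast to all local processors. Past queries are therefore a free source of unlabeled data, but they are the same on every processor, and their sampling error survives averaging. This paper determines what such a shared pool is worth. We find the minimax rate over all averaging rules, up to constant factors, in terms of the number of processors, the local sample size and the pool size. The rate has infinitely many phases, and the $k$-th phase is attained by $k$ successive local corrections of kernel ridge regression. We also find the smallest pool that restores the rate of a single machine holding all the data. If one assumes only that the regression function lies in a ball of the reproducing kernel Hilbert space, the critical pool size is of the order of the number of processors. The lower bounds rest on a higher-order van Trees inequality for sums of local statistics.

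**Keywords:** learning theory, distributed learning, kernel ridge regression, unlabeled data, minimax rate, van Trees inequality

## 1. Introduction

Suppose that $m$ local processors store independent samples $D_1,\dots,D_m$ of $n$ labeled examples each, and put $N=mn$. Averaging local kernel ridge regression (KRR) estimators is as accurate as processing all $N$ examples together, provided that $m$ is moderate. Chang, Lin and Zhou (2017) showed that many more processors are allowed if each has a large unlabeled sample of its own. Their algorithm is called distributed semi-supervised KRR (DSKRR). In their testing protocol a query is sent to all processors, each returns one number, and the center averages these numbers.

This protocol itself produces unlabeled data. After $U$ queries every processor knows the same pool $W=\{w_1,\dots,w_U\}$. We ask how much the system can learn from its own queries. The analysis of DSKRR does not answer this, because it uses the independence of the unlabeled samples to divide their contribution to the variance by $m$.

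We allow every *averaging rule*
$$
\overline f(x)=\frac1m\sum_{j=1}^m g_j(D_j,W,x), \tag{1}
$$
where the $g_j$ are arbitrary measurable functions, possibly randomized. This covers weighted averages, local bias corrections, and linear post-processing at the center that depends on $W$.

The following rule turns out to be optimal. Let $(\mathcal H_K,\|\cdot\|_K)$ be the reproducing kernel Hilbert space of a Mercer kernel $K$, and let $k\ge1$. Take disjoint subsets $D_{j,0},\dots,D_{j,k}$ of $D_j$ of size $n'=\lfloor n/(k+1)\rfloor$, and disjoint subsets $W_1,\dots,W_k$ of $W$ of size $U'=\lfloor U/k\rfloor$. Let $f_{j,0}$ be the KRR estimator on $D_{j,0}$ with parameter $\lambda_0$. For $l=1,\dots,k$ define
$$
f_{j,l}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{U'}\sum_{w\in W_l}\big(f(w)-f_{j,l-1}(w)\big)^2-\frac2{n'}\sum_{(x,y)\in D_{j,l}}\big(y-f_{j,l-1}(x)\big)f(x)+\lambda_l\|f\|_K^2\Big\}, \tag{2}
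$$
and output
$$
\overline f_k=\frac1m\sum_{j=1}^m f_{j,k}. \tag{3}
$$

Each step reduces the error inherited from the pool, which averaging cannot remove, and increases the local variance, which averaging does reduce. We show that no rule of the form (1) makes this exchange on better terms.

## 2. Theoretical Assessments

The labeled examples are drawn from a distribution $\rho$ on $\mathcal X\times[-1,1]$ and the pool from its marginal $\rho_X$, all independently. Here $\mathcal X$ is a compact metric space and $\sup_xK(x,x)\le1$. Write $K_x=K(\cdot,x)$, let $Lf=\int K_xf(x)\,d\rho_X$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$.

Fix $1/2\le r\le1$, $0<s\le\beta\le1$ and $C_0\ge1$. We assume that the regression function satisfies
$$
f_\rho=L^rh_\rho,\qquad \|h_\rho\|_\rho\le1, \tag{4}
$$
and that for all $\lambda>0$ and $\rho_X$-almost all $x$,
$$
\mathcal N(\lambda):=\mathrm{Tr}\big((L+\lambda I)^{-1}L\big)\le C_0\lambda^{-s},\qquad \ell_\lambda(x):=\|(L+\lambda I)^{-1/2}K_x\|_K^2\le C_0\lambda^{-\beta}. \tag{5}
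$$
The second condition always holds with $\beta=1$, which is the setting of (Chang et al., 2017). Smaller values of $\beta$ describe, for example, Sobolev kernels with regular designs. Note that $\int\ell_\lambda\,d\rho_X=\mathcal N(\lambda)$.

Define
$$
\mathcal R_K=\inf_{\overline f}\ \sup_\rho\ E\|\overline f-f_\rho\|_\rho^2,\qquad \mathcal R=\sup_K\mathcal R_K,
$$
where $\overline f$ runs over the rules (1) and $\rho$ over the distributions satisfying (4) and (5). Put
$$
a=\frac{2r}\beta\ge1,\qquad \sigma=\frac s\beta\le1,\qquad \gamma=1+\frac1a,\qquad T_N=N^{\frac1{a+\sigma}}.
$$
Then $T_N^{-a}=N^{-2r/(2r+s)}$ is the optimal rate for a single machine (Caponnetto and De Vito, 2007). When $n\ge T_N$ this rate needs no pool: by Lemma 7 below, it suffices to average KRR over batches of size $\lfloor T_N\rfloor$. We therefore consider $n\le T_N$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $r,s,\beta,C_0$ and, where they are parameters of a statement, on $\delta$ and $k$. Our main result follows.

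**Theorem 1** *For every $\delta>0$ there is a constant $n_0$ such that, if $\max\{n_0,T_N^{1-\sigma}\}\le n\le T_N$ and $U\ge nN^\delta$, then*
$$
\mathcal R\asymp U^{-a}\max_{k\ge1}\left[\frac{U^{a+\sigma}}N\Big(\frac Un\Big)^{k-1}\right]^{\frac a{a\gamma^k+\sigma-1}}. \tag{6}
$$
*The upper bound is attained for every kernel by algorithm (3) with a maximizing $k$. The lower bound holds for the linear kernel on a Euclidean unit ball of suitable dimension.*

For $\beta=1$, the condition $n\ge T_N^{1-\sigma}$ is exactly the restriction $m\le N^{(2r+2s-1)/(2r+s)}$ in Corollary 2 of (Chang et al., 2017). For $\beta=s$ it is void.

The term $k=1$ in (6) is the single-machine rate. No finite number of terms describes the whole maximum. Indeed, let $n<T_N$ and $U$ be fixed powers of $N$. At $U=n$ the exponents of the terms increase strictly with $k$, so the maximizing $k$ tends to infinity as $\log U/\log n$ decreases to one. The case without capacity assumptions is particularly simple.

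**Corollary 2** *Let $r=1/2$ and $s=\beta=1$, so that (4) and (5) only require $\|f_\rho\|_K\le1$. If $n_0\le n\le\sqrt N$ and $U\ge nN^\delta$, then*
$$
\mathcal R\asymp\max_{k\ge1}\big(Nn^{k-1}U^{2^k-k-1}\big)^{-1/2^k}=\max\big\{N^{-\frac12},\ (NnU)^{-\frac14},\ (Nn^2U^4)^{-\frac18},\ \dots\big\}.
$$

This is Theorem 1 with $a=\sigma=1$. The first term dominates precisely when $U\ge m$. The next theorem gives the critical pool size in general, and it allows as few as two examples per processor.

**Theorem 3** *Let $\delta>0$ and $2\le n\le T_NN^{-\delta}$, and put*
$$
U^*=Nn^{-a}\min\{n,\,T_N^{1-\sigma}\}.
$$

*(i) If $U\ge U^*$, then $\mathcal R\asymp N^{-2r/(2r+s)}$, and algorithm (3) with $k=1$ attains this rate.*

*(ii) If $N\to\infty$ and $U/U^*\to0$, then $N^{2r/(2r+s)}\mathcal R\to\infty$.*

The threshold is also sharp for fixed classical kernels.

**Theorem 4** *Let $\alpha>d/2$ be an integer, and let $\mathcal H_K$ be the Sobolev space $H^\alpha([0,1]^d)$ with an equivalent norm. Consider the distributions for which $\|f_\rho\|_K\le1$ and $\rho_X$ has a density with values in $[1/2,2]$. Both conclusions of Theorem 3 hold for the minimax risk of averaging rules over this class, with constants depending also on $K$, and with*
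$$
r=\frac12,\qquad s=\beta=\frac d{2\alpha},\qquad U^*=Nn^{-2\alpha/d}.
$$

For the kernel $1+\min(x,x')$ used in the simulations of (Chang et al., 2017), after normalization, the critical number of queries is thus $m/n$.

## 3. Related Work and Discussion

Optimal rates for distributed KRR were established in (Zhang et al., 2015; Lin et al., 2017). For $\beta=1$, the admissible range was later extended to $n\ge T_N$, up to small powers of $N$ or logarithms (Lin and Cevher, 2020; Lin et al., 2020). Our results concern the remaining range. The limits on $m$ in (Shang and Cheng, 2017) apply to a particular local estimator, and the lower bounds in (Zhu and Lafferty, 2018) come from a budget of bits. We restrict neither the local computation nor the precision of the answers.

The closest work is (Chang et al., 2017), which was extended to random features in (Li et al., 2019). Both use independent unlabeled samples. Corollary 2 of (Chang et al., 2017) requires $N^{(1+s)/(2r+s)}$ inputs on each processor. Theorem 3 with $\beta=1$ compares with it in two ways.

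- For $n\le T_N$, their total number of inputs is at least $N^{1+s/(2r+s)}$, whereas $U^*\le N$ always. In the setting of our Corollary 2, the total falls from $mN$ to $m$.
- Their result becomes false, for every choice of local algorithm, if the unlabeled samples coincide. For $r>1/2$, $s<1$ and $n\asymp N^{(1-s)/(2r+s)}$, we have $U^*\asymp N^{(1+2rs)/(2r+s)}$, which is polynomially larger than $N^{(1+s)/(2r+s)}$.

Public inputs are also used in distillation. Park et al. (2024) obtain a nearly optimal rate from $N^{1/(2r+s)}\log^3N$ public inputs by returning consensus predictions to the processors over many rounds. The rules (1) receive no feedback. Tepavčević et al. (2026) analyze specified one-shot weighting rules when the server has a sample of its own. We know of no earlier minimax rate for averaging with a shared unlabeled pool.

Several ingredients have clear precedents. The objective (2) is a rectified loss of the kind used in prediction-powered inference (Angelopoulos et al., 2023). It gives the local estimator of DSKRR when $f_{j,l-1}=0$ and $W_l$ consists of all local inputs. Iterating it resembles the iterative Hessian sketch (Pilanci and Wainwright, 2016), and exchanging bias for variance order by order is the principle of higher-order influence functions (Robins et al., 2008). Lemma 7 uses rank-one updates in the spirit of (Srivastava and Vershynin, 2013; Mourtada and Rosasco, 2022).

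Our lower bound combines the higher-order scores of Bhattacharyya (1946) with the integration by parts of van Trees; see (Gill and Levit, 1995). Other bias–variance lower bounds appear in (Derumigny and Schmidt-Hieber, 2023). What we add is a version for sums with common side information, and a model in which it is sharp at every order.

Three limitations should be noted. The regularization parameters depend on $r,s,\beta$. We do not treat $r<1/2$. For Sobolev kernels we prove the threshold, and do not claim that all phases of (6) occur.

## 4. Error Decomposition

Conditionally on $W$, the local estimators are independent. We therefore split the error into a conditional bias, which is common to all processors, and a conditional variance, which is divided by $m$.

Write $\lambda_l=T_l^{-1/\beta}$ with $1\le T_0\le\dots\le T_k$. For a sample $D$, let $L_D$ be the average of $K_x\otimes K_x$ over its inputs. Put
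$$
H_l=(L+\lambda_lI)^{1/2},\qquad \Delta_l=H_l^{-1}(L_{W_l}-L)H_l^{-1},\qquad e_l=E[f_{1,l}\mid W]-f_\rho .
$$
Let $\chi_l$ be the indicator of the event that $\|\Delta_i\|\le1/2$ for $1\le i\le l$, with $\chi_0=1$. Define
$$
b_l=E\big[\chi_l\|H_le_l\|_K^2\big],\qquad v_l=E\big[\chi_l\|\mathrm{Cov}(H_lf_{1,l}\mid W)\|\big].
$$
Norms of operators and matrices are operator norms, and $|\cdot|$ denotes the Euclidean norm of a vector or tensor. By (4) we may write $f_\rho=L^{r-1/2}g$ with $\|g\|_K\le1$. Hence
$$
\|f_\rho\|_K\le1,\qquad \lambda_l^2\|H_l^{-1}f_\rho\|_K^2\le\lambda_l^{2r}=T_l^{-a}. \tag{7}
$$

**Proposition 5** *We have*
$$
E\big[\chi_k\|\overline f_k-f_\rho\|_\rho^2\big]\le b_k+C_0T_k^\sigma v_k/m, \tag{8}
$$
*and for $1\le l\le k$,*
$$
b_l\le8T_l^{-a}+\frac{8C_0^2}{U'}\min\{T_l,\,T_l^\sigma T_{l-1}\}\,b_{l-1}, \tag{9}
$$
$$
v_l\le v_{l-1}+\frac4{n'}\big(1+C_0T_{l-1}(b_{l-1}+v_{l-1})\big). \tag{10}
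$$

**Proof** The reproducing property gives
$$
e_l(x)^2\le\ell_{\lambda_l}(x)\|H_le_l\|_K^2,\qquad \mathrm{Var}(f_{1,l}(x)\mid W)\le\ell_{\lambda_l}(x)\|\mathrm{Cov}(H_lf_{1,l}\mid W)\|. \tag{11}
$$
The conditional risk equals $\|e_k\|_\rho^2+m^{-1}\int\mathrm{Var}(f_{1,k}(x)\mid W)\,d\rho_X$. Since $\|e_k\|_\rho\le\|H_ke_k\|_K$, (8) follows.

Write $f_l=f_{1,l}$ and
$$
\zeta_l=\frac1{n'}\sum_{(x,y)\in D_{1,l}}(y-f_{l-1}(x))K_x-L(f_\rho-f_{l-1}).
$$
This vector is centered given $W$ and $f_{l-1}$. The normal equation of (2) reads
$$
H_l(f_l-f_\rho)=(I+\Delta_l)^{-1}\big[\Delta_lH_l(f_{l-1}-f_\rho)-\lambda_lH_l^{-1}f_\rho+H_l^{-1}\zeta_l\big]. \tag{12}
$$
Taking the expectation given $W$ and using (7), we find that when $\chi_l=1$,
$$
\|H_le_l\|_K^2\le8T_l^{-a}+8\|H_l^{-1}(L_{W_l}-L)e_{l-1}\|_K^2 .
$$
Both $e_{l-1}$ and $\chi_{l-1}$ depend only on $W_1,\dots,W_{l-1}$. The expectation of the last squared norm over $W_l$ is therefore at most $\frac1{U'}\int\ell_{\lambda_l}e_{l-1}^2\,d\rho_X$. Bounding either $\ell_{\lambda_l}$ or $e_{l-1}^2$ uniformly, by (5) and (11), proves (9).

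Given $W$, the first and third terms in the bracket of (12) are uncorrelated. When $\chi_l=1$ we have $\|(I+\Delta_l)^{-1}\Delta_l\|\le1$. Also $\|H_lH_{l-1}^{-1}\|\le1$. So the first term contributes at most $v_{l-1}$ to $v_l$. For the third term,
$$
\|\mathrm{Cov}(H_l^{-1}\zeta_l\mid W)\|\le\frac1{n'}\operatorname*{ess\,sup}_x\big\{1+e_{l-1}(x)^2+\mathrm{Var}(f_{l-1}(x)\mid W)\big\}.
$$
Now (11) and $\|(I+\Delta_l)^{-1}\|\le2$ give (10). ■

We turn to the corresponding lower bound. Let $\omega=(\omega_1,\dots,\omega_k)$ be a parameter with $k$ Euclidean blocks. For $A\subset[k]=\{1,\dots,k\}$, let $\partial_A$ be the tensor of mixed derivatives with one derivative in each block of $A$. The *score* of a density $p_\omega$ is $S_A=\partial_Ap_\omega/p_\omega$, with $S_\emptyset=1$. We assume the following for some $\eta\ge1$.

- **(A1)** The blocks are independent. Each has a compactly supported Lipschitz density $\pi_l$ with $E[\nabla\log\pi_l\otimes\nabla\log\pi_l]\preceq\mathcal I_lI$.
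- **(A2)** The densities $p_\omega(z,y)$, $y=\pm1$, are positive and smooth in $\omega$ near the support of the prior. Their $z$-marginals do not depend on $\omega_1$. For $A\ne\emptyset$ and every tensor $c$, we have $E_\omega S_A=0$ and $E_\omega\langle c,S_A\rangle^2\le\eta|c|^2$.
- **(A3)** The map $u(z)\in\mathbb R^J$ satisfies $|u(z)|^2\le\eta J$ and $E_\omega[uu^T]\preceq\eta I$.

Let $1/n\le q\le1$. Each labeled example is drawn from $p_\omega$ with probability $q$, and otherwise from a fixed distribution on a disjoint set. Pool points are drawn in the same way, without labels. The query $z$ is drawn from the marginal of $p_\omega$. All draws are independent given $\omega$.

**Proposition 6** *Let $F_\omega(z)$ be smooth in $\omega$, with $F$ and $\partial_{[k]}F$ bounded. For fixed tensors $c_1,\dots,c_J$, put $c(z)=\sum_iu_i(z)c_i$ and $\Gamma=\sum_i|c_i|^2$. Under (A1)–(A3), every averaging rule satisfies*
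$$
E\big(\overline f(z)-F_\omega(z)\big)^2\gtrsim\frac{\big(E\langle c(z),\partial_{[k]}F_\omega(z)\rangle\big)^2}{\Gamma\Big[\mathcal I_1\prod_{l=2}^k(\mathcal I_l+Uq+J)+m(nq)^k\Big]}, \tag{13}
$$
*with a constant depending only on $k$ and $\eta$.*

For a single machine, the last term of the denominator would be $(mnq)^k$. Its reduction to $m(nq)^k$ is the price of averaging.

**Proof** We may condition on any random seed and assume that the risk is finite. By Jensen's inequality, averaging the rule over cyclic shifts of $D_1,\dots,D_m$ does not increase the risk. Hence we may assume that $\overline f(z)=\sum_jG_j$ with $G_j=G(D_j,W,z)$. The $G_j$ are i.i.d. given $(\omega,W,z)$, so $mEG_1^2\le E\overline f(z)^2<\infty$.

Let $P_\omega(D_j)$ and $Q_\omega(W,z)$ be the densities of the indicated data, and let $\pi=\prod_l\pi_l$. With $\mathcal D=\langle c(z),\partial_{[k]}\rangle$, define
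$$
Z_j=\frac{\mathcal DP_\omega(D_j)}{P_\omega(D_j)}\quad(1\le j\le m),\qquad Z_0=(-1)^k\frac{\mathcal D(\pi Q_\omega)}{\pi Q_\omega}.
$$

*Second moments.* By the Leibniz rule, the score of $R$ independent observations is a sum over maps $\iota:A\to[R]$. The summand is the tensor product of the single-observation scores $S_{\iota^{-1}(i)}$. Summands with different images are orthogonal, since scores of positive order are centered. At most $k^k$ maps have a given image. If the image has $j$ elements, independence bounds the second-moment operator of the summand by $(q\eta)^jI$. Thus the score $S_A^{(R)}$ of the sample satisfies
$$
E_\omega\langle c,S^{(R)}_A\rangle^2\lesssim(1+Rq)^{|A|}|c|^2. \tag{14}
$$
This also holds for unlabeled observations, whose scores are conditional expectations of labeled ones. Since $E|c(z)|^2\le\eta\Gamma$, we get $EZ_j^2\lesssim\Gamma(nq)^k$ for $j\ge1$.

Next, $(-1)^kZ_0$ is the sum of the terms
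$$
\langle c(z),S^z_A\otimes S^W_{A'}\otimes S^\pi_{A''}\rangle
$$
over partitions $[k]=A\cup A'\cup A''$ with $1\in A''$. The superscripts indicate the query, the pool and the prior. Fix $(\omega,W)$ and put $t=S^W_{A'}\otimes S^\pi_{A''}$.

If $A=\emptyset$, (A3) bounds the second moment over $z$ by $\eta\sum_i\langle c_i,t\rangle^2$. Otherwise, the Cauchy–Schwarz inequality and (A2) bound it by
$$
\eta J\sum_iE_\omega\langle c_i,S_A^z\otimes t\rangle^2\le\eta^2J\sum_i|c_i\cdot t|^2,
$$
where $c_i\cdot t$ is the contraction over the blocks in $A'\cup A''$. Integrate over $W$ by (14), and then over $\omega$ by (A1). The second moment of the term is at most a constant times $\Gamma J^{|A|}(1+Uq)^{|A'|}\prod_{l\in A''}\mathcal I_l$. Summing over partitions gives
$$
EZ_0^2\lesssim\Gamma\,\mathcal I_1\prod_{l=2}^k(\mathcal I_l+Uq+J).
$$

*Integration by parts.* Fix the data and integrate by parts once in each block of $\omega$. Since $G_j$ does not depend on $\omega$,
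$$
E[G_jZ_0]=E[G_jZ_j],\qquad E[FZ_0]=E[\mathcal DF].
$$
The moment bounds above justify the use of Fubini's theorem.

Given $(\omega,W,z)$, the variable $Z_j$ is centered and independent of the other local samples. It is therefore orthogonal to $F$, to $Z_0$, and to $G_i$ and $Z_i$ for $i\ne j$. Consequently $Z=\sum_{j\ge1}Z_j-Z_0$ satisfies
$$
E\big[(\overline f(z)-F)Z\big]=E[\mathcal DF],\qquad EZ^2=EZ_0^2+mEZ_1^2.
$$
The Cauchy–Schwarz inequality proves (13). ■

## 5. Proofs

### 5.1 Upper bounds

To apply Proposition 5 we must bound $b_0$, $v_0$ and the probability that $\chi_k=0$.

**Lemma 7** *If $T_0=n'$, then $b_0\lesssim T_0^{-a}$ and $v_0\lesssim1/T_0$.*

**Proof** Write $\lambda=\lambda_0$ and $P=(L_{D_{1,0}}+\lambda I)^{-1}$. We first show that
$$
EP\preceq C(L+\lambda I)^{-1}. \tag{15}
$$
Let $A$ be a fixed positive invertible operator with $\langle K_x,A^{-1}K_x\rangle_K\le h$ almost surely. The Sherman–Morrison formula gives
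$$
E(A+K_x\otimes K_x)^{-1}\preceq A^{-1}-\frac{A^{-1}LA^{-1}}{1+h}\preceq\Big(A+\frac L{1+h}\Big)^{-1}. \tag{16}
$$
Put $\mu=n'\lambda=\lambda^{1-\beta}$, $\tau_0=1$ and $\tau_{i+1}=\tau_i+(\mu+2C_0\tau_i^{\beta-1})^{-1}$. With $x_1,\dots,x_{n'}$ the inputs of $D_{1,0}$, let
$$
A_i=\mu\big((\tau_i-1)L+I\big)+\sum_{j>i}K_{x_j}\otimes K_{x_j}.
$$
Since $L\preceq I$, the first summand dominates $\mu(\tau_iL+I)/2$. By (5), we may apply (16) to $x_{i+1}$, conditionally on the later inputs, with $h=2C_0\tau_i^{\beta-1}/\mu$. This gives $EA_i^{-1}\preceq EA_{i+1}^{-1}$.

As long as $\tau_i\le1/\lambda$, we have $\mu\le\tau_i^{\beta-1}$, and so
$$
\tau_{i+1}^\beta\ge\tau_i^\beta\Big(1+\frac{\tau_i^{-\beta}}{3C_0}\Big)^\beta\ge\tau_i^\beta+\frac\beta{6C_0}.
$$
Hence $\tau_{n'}\ge c/\lambda$ with $c=(\beta/(6C_0))^{1/\beta}$. It follows that
$$
EP=n'EA_0^{-1}\preceq n'A_{n'}^{-1}\preceq2(cL+\lambda I)^{-1},
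$$
which proves (15).

As $e_0=-\lambda(EP)f_\rho$, the bound on $b_0$ follows from (15) and (7). For $g\in\mathcal H_K$, conditioning on the inputs gives
$$
E\langle g,f_{1,0}-f_\rho\rangle_K^2\le\frac1{n'}E\langle g,Pg\rangle_K+\lambda^2E\langle g,Pf_\rho\rangle_K^2\le\Big(\frac1{n'}+\lambda\Big)E\langle g,Pg\rangle_K.
$$
Since $\lambda\le1/n'$, (15) yields the bound on $v_0$. ■

The second lemma is Theorem 4 of (Hsu et al., 2011), combined with $t/(e^t-t-1)\le e^{-t/2}$ for $t\ge3$. It is stated there for matrices of any dimension, and it passes to operators by finite-dimensional compression.

**Lemma 8** *Let $X_1,\dots,X_p$ be i.i.d. centered self-adjoint operators with $\|X_1\|\le R$, $\|EX_1^2\|\le R$ and $\mathrm{Tr}\,EX_1^2\le R^2$. For $t\ge3$,*
$$
\mathrm{Prob}\Big[\Big\|\frac1p\sum_iX_i\Big\|>\sqrt{\frac{2Rt}p}+\frac{Rt}{3p}\Big]\le2Re^{-t/2}.
$$

**Proposition 9** *Let $n\ge k+1$, $T_0=n'$ and $n\le T_1\le\dots\le T_k\le\min\{N,UN^{-\delta}\}$. Assume that*
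$$
U\ge(T_1/n)^a\min\{T_1,T_1^\sigma n\},\qquad U\ge(T_l/T_{l-1})^a\,T_l\quad(2\le l\le k). \tag{17}
$$
*Then*
$$
E\|\overline f_k-f_\rho\|_\rho^2\lesssim T_k^{-a}+\frac{T_k^\sigma}N\prod_{l=1}^{k-1}\frac{T_l}n.
$$

**Proof** We have $n'\asymp n$ and $U'\asymp U$. Lemma 7, (9) and (17) give $b_l\lesssim T_l^{-a}$ by induction. Since $a\ge1$, this implies $T_lb_l\lesssim1$. Then (10) gives $v_l\lesssim n^{-1}\prod_{i=1}^{l-1}(T_i/n)$. By (8), the contribution of the event $\chi_k=1$ obeys the claimed bound.

Apply Lemma 8 to $\Delta_l$ with $R=C_0T_l$ and $t=U'/(32R)$. Its hypotheses follow from (5). For large $N$ we get $\mathrm{Prob}[\chi_k=0]\lesssim N\exp(-cN^\delta)$. On the other hand, we always have
$$
\|f_{j,0}\|_K\le\lambda_0^{-1},\qquad \|f_{j,l}\|_K\le\lambda_l^{-1}(1+2\|f_{j,l-1}\|_K).
$$
The loss is thus bounded by a fixed power of $N$. The event $\chi_k=0$ therefore contributes at most a constant times $N^{-a}\le T_k^{-a}$. ■

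### 5.2 Lower bounds

We need a prior that is confined to an operator-norm ball but has the Fisher information of a Gaussian matrix.

**Lemma 10** *For $1\le J'\le J$ and $R>0$, there is a Lipschitz density on the $J\times J'$ matrices which is supported in $\{\|B\|\le R\}$ and has Fisher information matrix at most $500JR^{-2}I$.*

**Proof** Let $g$ be the density of a matrix with independent $N(0,\epsilon^2)$ entries, where $\epsilon=R/(5\sqrt J)$. Put $\chi(B)=\min\{1,(R-\|B\|)_+/\epsilon\}$ and $\pi=\chi^2g/Z$, with $Z$ the normalizing constant.

Under $g$ we have $E\|B\|\le\epsilon(\sqrt J+\sqrt{J'})$ (Davidson and Szarek, 2001). Since $\chi=1$ when $\|B\|\le4\epsilon\sqrt J$, Markov's inequality gives $Z\ge1/2$. The function $\chi$ is $\epsilon^{-1}$-Lipschitz for the Euclidean norm. So the information in any unit direction is
$$
4\int(\partial\sqrt\pi)^2\le\frac8Z\Big(\frac1{\epsilon^2}+\frac1{4\epsilon^2}\Big)\le\frac{20}{\epsilon^2}.\qquad■
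$$

The hard distributions have $k$ groups of features, each weakly correlated with the next. To leading order, the regression coefficient of the last group is then a product of $k$ unknown factors.

**Proposition 11** *Let $1/n\le q\le1$ and $1\le T_1\le\dots\le T_k$. Let $1\le J_1\le\dots\le J_k$ be integers such that*
$$
J_l\le2\min\{qT_l,T_l^\sigma\}\quad(l\ge1),\qquad \max\{Uq,J_k\}\le2J_l(T_l/T_{l-1})^a\quad(l\ge2). \tag{18}
$$
*For the linear kernel on the unit ball of $\mathbb R^{J_1+\dots+J_k}$,*
$$
\mathcal R_K\gtrsim\min\Big\{T_k^{-a},\ \frac qm\prod_{l=1}^k\frac{J_l}{nq}\Big\}.
$$

**Proof** We use two small constants, $\varepsilon_0$ and then $\varepsilon\le1/4$, which depend only on $k,r,s,\beta$.

*Step 1: the family.* Let $\omega_1=b\in\mathbb R^{J_1}$, and let $\omega_l=B_l\in\mathbb R^{J_l\times J_{l-1}}$ for $l\ge2$. Use the priors of Lemma 10 on the sets
$$
|b|\le\varepsilon q^{-1/2}T_1^{-a/2},\qquad \|B_l\|\le\varepsilon(T_{l-1}/T_l)^{a/2}.
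$$
Then (A1) holds with
$$
\mathcal I_1\asymp qJ_1T_1^a,\qquad \mathcal I_l\asymp J_l(T_l/T_{l-1})^a\quad(l\ge2). \tag{19}
$$

Let $\Sigma$ be the symmetric block tridiagonal matrix with identity diagonal blocks and with $B_l$ in position $(l,l-1)$. Then $\|\Sigma-I\|\le2\varepsilon\le1/2$. Put $\theta=\Sigma^{-1}(b,0,\dots,0)$, and let $\Lambda$ be block diagonal with blocks $T_l^{a/2}I$. We also have $\|\Lambda(\Sigma-I)\Lambda^{-1}\|\le2\varepsilon$, so
$$
\sum_lT_l^a|\theta_l|^2=|\Lambda\theta|^2\le4T_1^a|b|^2\le4\varepsilon^2/q. \tag{20}
$$

Let $z=(z_1,\dots,z_k)$ have the $N(0,\Sigma)$ density $\phi$, and define
$$
\nu(z)^2=1+\sum_l\frac{|z_l|^2}{J_l},\qquad F_\omega(z)=\frac{\theta\cdot z}{\nu(z)},\qquad x=\frac{M^{1/2}z}{\sqrt q\,\nu(z)}.
$$
Here $M$ is block diagonal with blocks $\mu_lI$, where $\mu_l=\varepsilon_0T_l^{-1/\beta}$.

The distribution $\rho_\omega$ is as follows. With probability $q$, the input is this $x$ and the label $y=\pm1$ has conditional mean $F_\omega(z)$. Otherwise the input is $0$ and the label is a fair sign. The regression function is linear, with coefficient vector $f=\sqrt q\,M^{-1/2}\theta$.

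*Step 2: conditions (4) and (5).* By (18), $|x_l|^2\le\mu_lJ_l/q\le2\mu_lT_l\le2\varepsilon_0$. So $x$ lies in the unit ball when $\varepsilon_0$ is small. We have $E\nu^2=k+1$, and hence, for every unit vector $t$,
$$
\frac32\ge E\frac{(t\cdot z)^2}{\nu^2}\ge\frac{(E|t\cdot z|)^2}{E\nu^2}\ge c_*:=\frac1{4(k+1)}. \tag{21}
$$
Thus $L=E[xx^T]$ satisfies $c_*M\preceq L\preceq2M$. Using $t/(1+t)\le t^p$ for $0<p\le1$, together with (18), we obtain
$$
\mathcal N(\lambda)\le\sum_lJ_l\Big(\frac{2\mu_l}\lambda\Big)^s\le2k(2\varepsilon_0)^s\lambda^{-s},\qquad \ell_\lambda(x)\le\sum_l\frac{2\mu_lT_l}{c_*\mu_l+\lambda}\le\frac{2k\varepsilon_0^\beta}{c_*}\lambda^{-\beta}.
$$
So (5) holds for small $\varepsilon_0$.

The function $t^{2r-1}$ is operator monotone, so (20) gives
$$
\|h_\rho\|_\rho^2=f^TL^{1-2r}f\le c_*^{-1}q\sum_l\mu_l^{-2r}|\theta_l|^2\le4c_*^{-1}\varepsilon_0^{-2r}\varepsilon^2\le\frac14
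$$
for small $\varepsilon$. This proves (4). It also gives $|F_\omega|\le|f|\le1/2$, so the label distribution is well defined.

*Step 3: condition (A2).* Since $\nabla\phi=-\phi\,\Sigma^{-1}z$, the density of $(z,y)$ is
$$
p_\omega(z,y)=\frac12\Big(\phi-\frac y\nu\,b\cdot\nabla_{z_1}\phi\Big)\ge\frac\phi4.
$$
Differentiating $\phi$ in the entry $(i,j)$ of $B_l$ has the same effect as applying $\partial_{z_{l,i}}\partial_{z_{l-1,j}}$, as the Fourier transform shows. Identifying $c$ with a tensor in the $z$-indices, of the same norm, we get
$$
2\langle c,\partial_Ap_\omega\rangle=\begin{cases}\langle c,\nabla^{2|A|}\phi\rangle-\dfrac y\nu\langle b\otimes c,\nabla^{2|A|+1}\phi\rangle,&1\notin A,\\[2mm] -\dfrac y\nu\langle c,\nabla^{2|A|-1}\phi\rangle,&1\in A.\end{cases}
$$
For $A\neq\emptyset$ these functions integrate to zero over $(z,y)$. For a tensor $c$ of order $j$, orthogonality of Hermite polynomials and a linear change of variables give
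$$
\int\frac{\langle c,\nabla^j\phi\rangle^2}\phi\le j!\,\|\Sigma^{-1}\|^j|c|^2.
$$
Finally, $\nu\ge1$, and $|b|\le1$ because $qT_1\ge1/2$. So (A2) holds with $\eta$ depending only on $k$.

*Step 4: the derivative of the target.* Take $u=z_k/\nu$, which satisfies (A3) with $J=J_k$. Denoting coordinate vectors and coordinate matrices by $e$, let
$$
c_i=\sum_{i_1,\dots,i_{k-1}}e_{i_1}\otimes e_{i_2i_1}\otimes\dots\otimes e_{i\,i_{k-1}},\qquad 1\le i\le J_k,
$$
with $c_i=e_i$ when $k=1$. These tensors are orthogonal, and each has squared norm $\Pi=J_1\cdots J_{k-1}$. Hence $\Gamma=J_1\cdots J_k$.

Consider a direction $b'$ for $b$, and the symmetric perturbations $E_l$ of $\Sigma$ induced by directions for $B_l$. The mixed derivative of $\nu F_\omega$ in these directions is
$$
(-1)^{k-1}\sum(b',0,\dots,0)^T\,\Sigma^{-1}E_{l_2}\Sigma^{-1}\cdots E_{l_k}\Sigma^{-1}z,
$$
where the sum runs over the orderings $(l_2,\dots,l_k)$ of $\{2,\dots,k\}$. At $\Sigma=I$ only the increasing ordering survives, and $\partial_{[k]}F=(-1)^{k-1}c(z)$.

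To treat general $\Sigma$, split each $E_l$ into its two blocks. As a tensor, each resulting term is a product of $k-1$ blocks of $\Sigma^{-1}$ and one block of $\Sigma^{-1}z$. Its $2k-1$ indices belong to the levels $1,1,\dots,k-1,k-1,k$.

The block $(l,l')$ of a matrix $S$ has Euclidean norm at most $\sqrt{J_{\min(l,l')}}\,\|S\|$. Among $k-1$ disjoint pairs from the list of levels, the $j$-th largest minimum is at most $k-j$. So the product of the dimension factors is at most $\sqrt\Pi$. Replacing the factors $\Sigma^{-1}$ by $I$ one at a time now gives
$$
\big|(-1)^{k-1}\partial_{[k]}F_\omega(z)-c(z)\big|\le C_k\varepsilon\sqrt\Pi\,|z|/\nu.
$$
Since $|c(z)|^2=\Pi|z_k|^2/\nu^2$, (21) yields
$$
\big|E\langle c(z),\partial_{[k]}F_\omega(z)\rangle\big|\ge\Pi\,(c_*J_k-C_k\varepsilon kJ_k)\ge c_*\Gamma/2
$$
for small $\varepsilon$.

*Step 5: conclusion.* An averaging rule in the variables $x$ is also one in the variables $z$, and the test input comes from the Gaussian component with probability $q$. By (18) and (19),
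$$
\mathcal I_1\prod_{l=2}^k(\mathcal I_l+Uq+J_k)\lesssim q\Gamma T_k^a.
$$
Proposition 6 therefore gives
$$
\mathcal R_K\gtrsim\frac{q\Gamma}{q\Gamma T_k^a+m(nq)^k},
$$
which is the claim. ■

### 5.3 Proofs of the main results

**Proof of Theorem 1** For $T>0$, put $t_i(T)=U(T/U)^{\gamma^i}$ and
$$
\Phi_j(T)=T^{a+\sigma}\prod_{i=1}^{j-1}\frac{t_i(T)}n=\Big(\frac TU\Big)^{a\gamma^j+\sigma-1}U^{a+\sigma}\Big(\frac Un\Big)^{j-1}.
$$
Let $T^{(j)}$ be the solution of $\Phi_j=N$. The $j$-th term on the right of (6), including the factor $U^{-a}$, is $(T^{(j)})^{-a}$.

We have $T^{(1)}=T_N$, and $T^{(j)}\ge n$ because $\Phi_j(n)\le n^{a+\sigma}\le N$. For $j_0=\lceil2/\delta\rceil+1$ we have $(U/n)^{j_0-1}\ge N^2$. Hence $T^{(j_0)}\le UN^{-\delta'}$ with $\delta'=1/(a\gamma^{j_0})$. Since $T^{(j)}\to U$, the minimum $T=\min_jT^{(j)}$ is attained, and
$$
n\le T\le\min\{T_N,UN^{-\delta'}\}.
$$
We must show that $\mathcal R\asymp T^{-a}$.

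The numbers $t_i=t_i(T)$ satisfy $t_0=T$ and
$$
(t_{i-1}/t_i)^a=U/t_{i-1}\ge N^{\delta'}. \tag{22}
$$
Let $k$ be the number of indices $i\ge0$ with $t_i\ge n$. By (22), $1\le k\le1+a/\delta'$, and we take $n_0=2+a/\delta'$. The product defining $\Phi_k(T)$ contains exactly the factors that are at least one. Thus $\Phi_k(T)=\max_j\Phi_j(T)=N$. Setting $T_l=t_{k-l}$ for $1\le l\le k$, we obtain
$$
\frac{T^\sigma}N\prod_{l=1}^{k-1}\frac{T_l}n=T^{-a}. \tag{23}
$$

Condition (17) follows from (22) and $t_k<n$. Proposition 9, with $\delta'$ in place of $\delta$, and (23) give the upper bound.

For the lower bound, take $q=T^{\sigma-1}\ge T_N^{\sigma-1}\ge1/n$ and $J_l=\lceil qT_l\rceil$. We have $1\le qT_l\le T_l^\sigma$. For $l\ge2$, (22) gives $J_l(T_l/T_{l-1})^a\ge qU\ge J_k/2$. So (18) holds. By (23),
$$
\frac qm\prod_{l=1}^k\frac{J_l}{nq}\ge\frac qm\prod_{l=1}^k\frac{T_l}n=T^{-a},
$$
and Proposition 11 gives $\mathcal R\gtrsim T^{-a}$. ■

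**Proof of Theorem 3** (i) Take $k=1$ and $T_1=T_N$. Then (17) is the condition $U\ge U^*$. Moreover, $U^*/T_N\ge\min\{T_N^\sigma,N^{a\delta}\}$, which is a positive power of $N$. Proposition 9 gives the upper bound. Proposition 11 with $k=1$, $q=1$ and $J_1=\lceil T_N^\sigma\rceil$ gives the lower bound.

(ii) Fix $\kappa\ge1$ and put $\kappa'=\kappa^{(a+1)/\sigma}$. Let $q=\max\{1/n,T_N^{\sigma-1}\}$, so that $qU^*=Nn^{-a}$. Take $k=2$ and
$$
T_1=\kappa'n,\qquad T_2=T_N/\kappa,\qquad J_1=\lceil\kappa^{a+1}nq\rceil,\qquad J_2=\lceil T_N^\sigma/\kappa\rceil.
$$
Both $n/T_N$ and $nq/T_N^\sigma$ tend to zero, so $T_1\le T_2$ and $J_1\le J_2$ for large $N$. The first part of (18) then follows from $1\le nq\le n^\sigma$ and $qT_N\ge T_N^\sigma$. The second part holds eventually, because $U/U^*\to0$ and
$$
J_2(T_2/T_1)^a\ge\kappa^{-a-1}(\kappa')^{-a}\,qU^*.
$$
Proposition 11 now gives
$$
\mathcal R\gtrsim\min\Big\{T_2^{-a},\frac{J_1J_2}{Nnq}\Big\}\ge\kappa^aT_N^{-a}.
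$$
The hidden constant does not depend on $\kappa$, and $\kappa$ is arbitrary. ■

**Proof of Theorem 4** Here $a=2\alpha/d$ and $\sigma=1$. The Gagliardo–Nirenberg inequality $\|f\|_\infty\lesssim\|f\|_{L^2}^{1-s}\|f\|_{H^\alpha}^s$ implies
$$
f(x)^2\lesssim\lambda^{-s}\big(\|f\|_\rho^2+\lambda\|f\|_K^2\big).
$$
Hence (5) holds with $\beta=s$ and some $C_0$, and Theorem 3(i) gives the upper bound. The matching lower bound $N^{-2\alpha/(2\alpha+d)}$ is classical and holds even when $\rho_X$ is known (Stone, 1982).

For part (ii), fix $\kappa\ge1$. For large $N$, take nested dyadic partitions of $[0,1]^d$ into $J_1\asymp\kappa^{a+1}n$ and $J_2\asymp T_N/\kappa$ cubes, with $J_2\ge4^dJ_1$. By rescaling two fixed smooth bumps, choose functions $\varphi_i$ and $\psi_j$ of unit $L^2$ norm supported in the coarse and the fine cubes, respectively. We require that $\int\psi_j=0$, that $\varphi_i\ge0$, and that $\varphi_i\gtrsim\sqrt{J_1}$ on the concentric cube of half the side length. Put
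$$
Q=\sum_i\omega_{1,i}\varphi_i,\qquad P=1+\sum_j\omega_{2,j}\psi_j,\qquad p_\omega(x,y)=\frac{P(x)+yQ(x)}2,\qquad F_\omega=\frac QP.
$$
Give the coordinates independent cosine-squared priors on the intervals
$$
|\omega_{1,i}|\le\varepsilon J_1^{-(a+1)/2},\qquad |\omega_{2,j}|\le\varepsilon(J_1/J_2)^{a/2}J_2^{-1/2}.
$$
Then (A1) holds with $\mathcal I_1\asymp J_1^{a+1}$ and $\mathcal I_2\asymp J_2(J_2/J_1)^a$.

The derivatives of $Q$ of order $i\ge0$ are $O(\varepsilon J_1^{(i-\alpha)/d})$. Those of $1/P$ of order $j\ge1$ are $O(\varepsilon J_1^{\alpha/d}J_2^{(j-\alpha)/d})$. By the Leibniz rule, all derivatives of $F_\omega$ of order at most $\alpha$ are $O(\varepsilon)$. For small $\varepsilon$, every $p_\omega$ therefore belongs to the class and is bounded below by a positive constant. Since $p_\omega$ is affine in $\omega$ and each system of bumps is orthonormal, (A2) holds.

Take $u=(\psi_j)_j$, which satisfies (A3) with $J=J_2$. Let $c_j=e_{i(j)}\otimes e_j$, where the coarse cube $i(j)$ contains the fine cube $j$. Then $\Gamma=J_2$ and
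$$
-E\langle c(x),\partial_{[2]}F_\omega(x)\rangle=E\sum_j\int\frac{\psi_j^2\,\varphi_{i(j)}}P\,dx\gtrsim J_2\sqrt{J_1}.
$$
Since $U/U^*\to0$, we eventually have $U\le J_2(J_2/J_1)^a$. Proposition 6 with $q=1$ bounds the risk from below by a constant times
$$
\frac{J_1J_2}{J_1J_2^{a+1}+mn^2}\asymp\kappa^aT_N^{-a}.
$$
The constants do not depend on $\kappa$, which is arbitrary. ■
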